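\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cU}{{\mathcal U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\alph{enumi}}

\title[Limits of minimal null-controls along exhaustions]{Limits of minimal null-controls for the heat equation
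along general exhaustions of $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Seelmann and Veseli\'c, weak limits of null-controls along an exhaustion are again null-controls. We show
that for general exhaustions little more is true, even for controls of minimal norm. For the heat equation on $\R^d$,
$d\ge2$, controlled in a fixed time from equidistributed balls that keep a fixed distance from the boundaries of their
cells, we construct two exhaustions by bounded Lipschitz domains (not cubes). Along the first one the control cost is
bounded, yet for no non-zero initial datum is the minimal null-control on $\R^d$ a weak limit of null-controls on the
bounded domains. Along the second one, for a residual set of data, the minimal null-controls accumulate at \emph{every}
null-control that solves the adjoint equation on the control set, whereas their norms tend to infinity for each compactly
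supported datum that does not vanish outside the control set.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$, $T>0$, and $0<\delta<\delta'\le1/2$. Write $\Lambda_L:=(-L/2,L/2)^d$, let $z_k$, $k\in\ZZ^d$, be points with
$B(z_k,\delta')\subset\Lambda_1+k$, and set
\[
 S:=\bigcup_{k\in\ZZ^d}B(z_k,\delta),\qquad \cU:=L^2((0,T)\times S).
\]
Thus $S$ is an equidistributed set whose balls have distance at least $\sigma:=\delta'-\delta$ from the boundaries of the
\emph{cells} $\Lambda_1+k$. These objects are fixed throughout, and all function spaces are real.

For an open set $\Omega\subset\R^d$ with Dirichlet Laplacian $\Delta_\Omega$ and a pair $(v,f)\in L^2(\R^d)\oplus\cU$, we
consider the problem
\begin{equation}\label{eq:heat}
 \partial_tu-\Delta_\Omega u=\chi_{S\cap\Omega}f\quad\text{ in }\quad(0,T),\qquad u(0)=v|_\Omega.
\end{equation}
Its mild solution, extended by zero outside $\Omega$, is called the \emph{state} of $(v,f)$ on $\Omega$. If $u(T)=0$, we
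call $(v,f)$ a \emph{null pair} on $\Omega$ and $f$ a \emph{null-control} for $v$. Let $\cN_\Omega(v)$ be the set of these
null-controls. If it is non-empty for all $v$, that is, if~\eqref{eq:heat} is null-controllable, then its element
$\cF_\Omega v$ of minimal norm is orthogonal to $\cN_\Omega(0)$ and depends linearly and continuously on $v$. The number
$C_T(\Omega):=\norm{\cF_\Omega}$ is the \emph{control cost}, and $C_t(\Omega)$ is defined likewise for other times $t>0$.
We drop the index $\Omega$ if $\Omega=\R^d$. Since $S$ is thick, the problem on $\R^d$ is null-controllable in every
time~\cite{EV18,WWZZ19}.

An \emph{exhaustion} is an increasing sequence of bounded open sets $\Omega_n$ with union $\R^d$. Seelmann and
Veseli\'c~\cite{SV20} proved that every weak accumulation point of null-controls $f_n\in\cN_{\Omega_n}(u_0)$ belongs to
$\cN(u_0)$. In particular, boundedness of $(\cF_{\Omega_n}u_0)_n$ is a sufficient criterion for $u_0$ to be
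null-controllable on $\R^d$. Their Theorem~1.1 is stated for cubes, and they point out that its proof covers general
exhaustions; see~\cite[Remark~3.3 and Corollary~3.4]{SV20} and the survey~\cite{ENSTTV}. For cubes, the convergence
$\cF_{\Omega_n}u_0\to\cF u_0$ was predicted in~\cite{EV18}, and an efficient error bound was conjectured
in~\cite[Remark~1.2]{SV20}. Limits of null-controls on varying domains have also been used for thin cylinders~\cite{dTZ00}
and for semilinear equations on $\R^d$~\cite{WZ22}.

We ask how much can be added to the theorem of~\cite{SV20} for general exhaustions. Does bounded control cost force the
minimal null-controls to converge to the minimal one? Which null-controls occur as limits of minimal ones? Is the criterion
necessary?

\subsection{The main results}

The first question has a negative answer, for all non-zero data at once.

\begin{theorem}\label{thm:dead}
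 There are $\beta=\beta(d,\delta)\in(0,1)$ and an exhaustion $(\Omega_n)_n$ by star-shaped Lipschitz domains with
 $\sup_nC_T(\Omega_n)<\infty$ such that the following holds. Let $u_0\in L^2(\R^d)$, and let $f$ be a weak accumulation
 point of any null-controls $f_n\in\cN_{\Omega_n}(u_0)$. Then:
 \begin{enumerate}
  \item The state of $(u_0,f)$ on $\R^d$ vanishes on $(T-\beta T,T)\times(\R^d\setminus S)$.
  \item If $u_0\neq0$, then $f\neq\cF u_0$.
 \end{enumerate}
\end{theorem}

For the second question there is an obvious restriction. A minimal null-control on $\Omega$ is orthogonal to
$(\partial_t-\Delta)\psi\in\cN_\Omega(0)$ for all $\psi\in C_c^\infty((0,T)\times(S\cap\Omega))$. Hence $\cF u_0$, and
every weak accumulation point of minimal null-controls along any exhaustion, lies in the closed subspace
\[
 \cA:=\{f\in\cU\mid(\partial_t+\Delta)f=0\ \text{ in }\ (0,T)\times S\}.
\]
It turns out that, generically in the datum, this is the only restriction.

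\begin{theorem}\label{thm:univ}
 There is an exhaustion $(\Omega_n)_n$ by connected Lipschitz domains, on each of which~\eqref{eq:heat} is
 null-controllable, with the following properties:
 \begin{enumerate}
  \item For all $u_0\in L^2(\R^d)$ and $f\in\cN(u_0)\cap\cA$ there are $u_{0,n}\to u_0$ in $L^2(\R^d)$ such that
        $\cF_{\Omega_n}u_{0,n}\to f$ in $\cU$.
  \item For all $u_0$ in a dense $G_\delta$ subset of $L^2(\R^d)$, the set of norm accumulation points of
        $(\cF_{\Omega_n}u_0)_n$ equals $\cN(u_0)\cap\cA$.
  \item If $u_0\in L^2(\R^d)$ has compact support and does not vanish almost everywhere outside $S$, then
        $\norm{\cF_{\Omega_n}u_0}\to\infty$.
 \end{enumerate}
\end{theorem}

Parts (a) and (b) are converses to the theorem of~\cite{SV20}, and part (c) shows that the criterion is far from necessary.

\begin{remark}
 Both exhaustions depend on $S$ and $T$, and the control cost in Theorem~\ref{thm:univ} is unbounded by (c). The domains
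 are cubes with attachments on one face. Theorem~\ref{thm:dead} therefore shows that the conjecture of~\cite{SV20} does not
 extend to general exhaustions, even qualitatively. It makes no claim about exhaustions by cubes.
\end{remark}

In both constructions, each attachment forces a linear constraint on the heat flux at one boundary point. Sufficiently many
constraints make the Cauchy data of the state so small that, by unique continuation in the connected set
$\R^d\setminus\overline S$, they are felt at the origin.

For Theorem~\ref{thm:dead} we attach long thin tubes. In them, the heat equation becomes the transport equation with small
viscosity whose control was studied by Coron and Guerrero~\cite{CG05}. For Theorem~\ref{thm:univ} we attach rooms through
thin necks, as in the Helmholtz resonators of spectral theory~\cite{HM91}. Each room meets $S$ in a shell that is too thin
to control its ground state, but thick enough to remove high energies after they have decayed. The passage from (a) to (b)
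is the usual Baire argument for universal families~\cite{GE99}.

Section~\ref{sec:cons} discusses consequences of the two theorems, and Section~\ref{sec:tools} collects the tools common to
both proofs. The constructions are carried out in Sections~\ref{sec:tubes} and~\ref{sec:rooms}. Appendix~\ref{sec:app}
contains the property of $\cF$ that leads from (a) to (b) in Theorem~\ref{thm:dead}.

\section{Consequences}\label{sec:cons}

\subsection{A lower bound on the approximation error}

\begin{corollary}
 For the exhaustion from Theorem~\ref{thm:dead} and every $u_0\neq0$ one has
 \[
  \liminf_{n\to\infty}\dist\bigl(\cF u_0,\cN_{\Omega_n}(u_0)\bigr)>0
  \quad\text{ and }\quad
  \liminf_{n\to\infty}\norm{\cF_{\Omega_n}u_0}>\norm{\cF u_0}.
 \]
 \begin{proof}
  The first inequality is immediate from Theorem~\ref{thm:dead}\,(b). For the second, take a weakly convergent subsequence
  of the bounded sequence $(\cF_{\Omega_n}u_0)_n$ that realizes the lower limit. Its limit lies in
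  $\cN(u_0)\setminus\{\cF u_0\}$, so its norm exceeds $\norm{\cF u_0}$.
 \end{proof}
\end{corollary}

In particular, the feedback operators obtained in~\cite[Corollary~4.8]{SV20} as weak limits of subsequences of
$(\cF_{\Omega_n})_n$ differ from the optimal one at every non-zero datum.

\subsection{The size of the limit set}

The space $\cA^\perp$ is the closure of $(\partial_t-\Delta)C_c^\infty((0,T)\times S)$. Projecting a null-control onto $\cA$
therefore gives a null-control with the same state outside $S$. So, in Theorem~\ref{thm:univ}\,(b), every null-controlled
trajectory starting at $u_0$ agrees outside $S$ with a limit of optimal trajectories.

The affine space $\cN(u_0)\cap\cA$ has infinite dimension. Indeed, start from the datum $0$, apply the control
$\chi_{B(z_0,\delta)}$ during $(t_0,T/2)$, and then steer to zero. Outside $S$, the state vanishes up to time $t_0$ and is
positive immediately afterwards. These restrictions are linearly independent for $t_0\in(0,T/2)$.

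\begin{remark}
 The assumption $d\ge2$ is needed. For $d=1$, let $q\in\cN(0)$ have the state $w$, and let $\chi_k$ be cutoff functions,
 bounded in $C^2$, that drop from $1$ to $0$ inside $B(z_{\pm k},\delta)$. Then
 $q_k:=(\partial_t-\Delta)(\chi_kw)\to q$ in $\cU$, and $q_k\in\cN_{\Omega_n}(0)$ for large $n$. Hence, along any
 exhaustion, every weak accumulation point of minimal null-controls is orthogonal to $\cN(0)$ and thus equals $\cF u_0$.
\end{remark}

\section{Control cost and heat flux on perturbed cubes}\label{sec:tools}

Norms without index are $L^2$-norms or operator norms, and $\Pi_\lambda$ is the spectral projection for $[0,\lambda]$ of the
operator under consideration. Cubes are open and parallel to the axes. By~\cite[Theorem~4]{EV18} and translation, for every
$t>0$ there is $K_t<\infty$ with
\begin{equation}\label{eq:cubes}
 C_t(D)\le K_t\quad\text{ for all cubes $D$ of side length at least $2$.}
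\end{equation}
We also use the following two results.

\begin{proposition}[{\cite[Corollary~3.4, Lemma~4.3, Remark~4.6]{SV20}}]\label{prop:SV}
 Let $\Gamma\subset\R^d$ be open and $(\Omega_n)_n$ an exhaustion. If $(v_n,f_n)\to(v,f)$ in norm (weakly), then the states
 of $(v_n,f_n)$ on $\Gamma\cap\Omega_n$ converge in norm (weakly) to the state of $(v,f)$ on $\Gamma$, both at each time
 $t\in(0,T]$ and in $L^2((0,T)\times\R^d)$.
\end{proposition}

\begin{proposition}[{\cite[Theorem~2.8]{NTTV20}}]\label{prop:NTTV}
 Let $H\ge0$ be self-adjoint, $\norm{B}\le1$, $a\ge1$, and $b\ge0$. If
 $\norm{\phi}\le a\ee^{b\sqrt\lambda}\norm{B^*\phi}$ for all $\lambda>0$ and $\phi\in\Ran\Pi_\lambda$, then
 $\partial_tu+Hu=Bf$ is null-controllable in every time $t>0$ at cost at most $ca^ct^{-1/2}\ee^{cb^2/t}$, where $c$ is a
 universal constant.
\end{proposition}

\subsection{Uniform propagation of smallness}

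We follow the method of~\cite[Section~3]{AEWZ14}, keeping track of uniformity in the domain. Let $\Omega$ be a bounded
Lipschitz domain, $H=-\Delta_\Omega$, and $\phi\in\Ran\Pi_\lambda$ with $\norm{\phi}=1$. The function
$U(s,\cdot):=H^{-1/2}\sinh(sH^{1/2})\phi$ is harmonic in $\R\times\Omega$, is odd in $s$, vanishes on
$\R\times\partial\Omega$, and satisfies $\partial_sU(0,\cdot)=\phi$. Extend it by zero, and let $M(x,\rho)$ be $\rho^{-3/2}$
times its $L^2$-norm over the ball of radius $\rho$ around $(0,x)$. Then
\begin{equation}\label{eq:apriori}
 M(x,\rho)\le\ee^{\rho\sqrt\lambda}\quad\text{ and }\quad\norm{\phi}_{L^2(B(x,\rho))}\le C_dM(x,2\rho).
\end{equation}
The first bound follows from $\norm{U(s,\cdot)}\le\abs{s}\ee^{\abs{s}\sqrt\lambda}$. The second follows from the trace
inequality in $s$ and Caccioppoli's inequality for $U$ and $\partial_sU$.

If $B(x,8\rho)\subset\Omega$, then~\cite[Lemma~4]{AEWZ14} gives
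\begin{equation}\label{eq:cauchy}
 M(x,\rho)\le C_d\norm{\phi}_{L^2(B(x,6\rho))}^{\theta_d}M(x,8\rho)^{1-\theta_d}
\end{equation}
with $\theta_d\in(0,1)$ depending only on $d$. If $\rho_1<\rho_2<\rho_3$ and $\Omega\cap B(x,\rho_3)$ is star-shaped with
respect to $x$, then~\cite[Lemma~3]{AEWZ14}, which goes back to~\cite{KN98}, gives
\begin{equation}\label{eq:three}
 M(x,\rho_2)\le M(x,\rho_1)^\theta M(x,\rho_3)^{1-\theta},\qquad\theta=\frac{\ln(\rho_3/\rho_2)}{\ln(\rho_3/\rho_1)}.
\end{equation}
It is essential that no Lipschitz constant enters here.

Now let $(\Omega^h)$ be a family of bounded Lipschitz domains, where $h\to0$. We call $x\in\R^d$ \emph{good} if there are
$\rho,C,\theta>0$ such that $M(x,\rho)\le C\ee^{C\sqrt\lambda}\norm{\phi}_{L^2(S)}^\theta$ for all small $h$ and all
$\lambda$ and $\phi$ as above for $\Omega=\Omega^h$.

\begin{lemma}\label{lem:good}
 \begin{enumerate}
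  \item Let $x$ be good and $x_h\to x$. If $\Omega^h\cap B(x_h,\rho)$ is star-shaped with respect to $x_h\in\Omega^h$ for
        small $h$, then all points of $B(x,\rho)$ are good.
  \item If a connected open set meets $S$ and lies in $\Omega^h$ for small $h$, then all its points are good.
  \item Every compact set of good points has a neighbourhood $E$ on which
        $\norm{\phi}_{L^2(E)}\le C\ee^{C\sqrt\lambda}\norm{\phi}_{L^2(S)}^\theta$, with $C,\theta>0$ independent of
        $\lambda$, $\phi$, and small $h$.
 \end{enumerate}
 \begin{proof}
  Part (a) follows from~\eqref{eq:three} at $x_h$ and the first bound in~\eqref{eq:apriori}. In (b), the points in $S$ are
  good by~\eqref{eq:cauchy}, and we apply (a) along chains of balls. For (c), use the second bound in~\eqref{eq:apriori} and
  a finite cover. Since $\norm{\phi}_{L^2(S)}\le1$, we may take the smallest of the exponents.
 \end{proof}
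\end{lemma}

\subsection{Thin attachments}

From now on, $L\ge3$ is an odd integer, so that $\Lambda_L$ is made up of cells. We write $x=(x_1,y)\in\R\times\R^{d-1}$ and
$\HH:=\{x_1<L/2\}$.

\begin{lemma}\label{lem:thin}
 Let $D\supset\Lambda_L$ be a cube with a face in $\partial\HH$, and let $\Omega$ be a bounded open set with
 $\Omega\cap\HH=D$. Put $\Sigma:=\Omega\cap\partial\HH$. Suppose that for some $\eta\le1$ one has
 $\norm{\psi}_{L^2(\Omega\setminus D)}\le\eta\norm{\nabla\psi}$ for all $\psi\in H_0^1(\Omega)$. Then
 \begin{equation}\label{eq:trace}
  \norm{\psi}_{L^2(\Sigma)}^2\le2\eta\norm{\nabla\psi}^2.
 \end{equation}
 Moreover, for each $t\in(0,T]$, the states of $(v,f)$ on $\Omega$ and on $D$ differ at time $t$ by $o(1)\norm{(v,f)}$ as
 $\eta\to0$, uniformly in $D$ and $\Omega$.
 \begin{proof}
  Integrating $\partial_1(\psi^2)$ over $\{x_1>L/2\}$ gives~\eqref{eq:trace}. Let $F\in L^2(\Omega)$ and
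  $w:=(1-\Delta_D)^{-1}(F|_D)$. By odd reflection, $\norm{w}_{H^2(D)}\le C_d\norm{F}$, and therefore
  $\norm{\partial_1w}_{L^2(\Sigma)}\le C_d\norm{F}$. For $\psi:=(1-\Delta_\Omega)^{-1}F-w$, Green's formula yields
  \[
   \norm{\psi}_{H^1}^2=\int_{\Omega\setminus D}F\psi-\int_\Sigma\psi\,\partial_1w\le C_d\sqrt\eta\,\norm{F}\norm{\psi}_{H^1}.
  \]
  So the two resolvents, the one on $D$ extended by zero, differ by $O(\sqrt\eta)$ in norm. The semigroups at time $t$ arise
  from them by applying the function $r\mapsto\ee^{t-t/r}$, which is continuous on $[0,1]$. By polynomial approximation,
  their difference tends to zero in norm. Duhamel's formula and dominated convergence complete the proof.
 \end{proof}
\end{lemma}

\subsection{Finitely many constraints on the flux}

Let $y^*:=(-\frac12+\frac\sigma2,0,\dots,0)\in\R^{d-1}$. The \emph{corridor} $\R\times B(y^*,\sigma/3)$ has positive distance
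from $S$. Let $Y$ be an open ball around $y^*$ of radius at most $\sigma/10$. Let $\cP_L$ be the weakly compact set of pairs
$(v,f)$ of norm at most one with $v=0$ outside $\Lambda_{L-2}$.

We use two compactness properties. First, by the energy estimate and the Aubin--Lions lemma, the states of pairs in $\cP_L$ on
arbitrary open sets containing $\Lambda_L$ are bounded in $L^2((0,T),H^1(\R^d))$ and relatively compact in
$L^2((0,T)\times\Lambda_L)$.

Second, let $w$ be the state of a pair in $\cP_L$ on $\HH$, or on a cube as in Lemma~\ref{lem:thin}. Extend $w$ by zero to
$t<0$, by free evolution to $t>T$, and oddly across $\partial\HH$. It then solves the homogeneous heat equation for
$t\in\R$, $\abs{x_1-L/2}<\sigma$, and $y\in(-L/2,L/2)^{d-1}$. Consequently, the \emph{flux}
\[
 g(t,y):=-\partial_1w(t,L/2,y),\qquad(t,y)\in[0,T]\times\overline Y,
\]
is smooth, and weak convergence of such states implies uniform convergence of their fluxes.

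\begin{lemma}\label{lem:flux}
 Let $D\in\{\Lambda_L,\HH\}$, and let $I\subset(0,T)$ be an open interval. Let $X_1\supset X_2\supset\dots$ be closed
 subspaces of $C([0,T]\times\overline Y)$ such that all functions in $\bigcap_mX_m$ vanish on $I\times Y$. Then, for every
 $\eta>0$ there is $m$ such that
 \[
  \norm{w}_{L^2(I\times(\Lambda_L\setminus S))}<\eta
 \]
 whenever $w$ is the state on $D$ of a pair in $\cP_L$ and has flux in $X_m$.
 \begin{proof}
  Otherwise, the two compactness properties produce a state $w$ with
  $\norm{w}_{L^2(I\times(\Lambda_L\setminus S))}\ge\eta$ whose flux vanishes on $I\times Y$. By the equation, all
  derivatives of $w$ vanish on $I\times\{L/2\}\times Y$. For $t\in I$, the function $w(t,\cdot)$ is real analytic on
  $D\setminus\overline S$ and, by reflection, across $\{L/2\}\times Y$. As $d\ge2$, the set $D\setminus\overline S$ is
  connected. Hence $w(t,\cdot)=0$ there, a contradiction.
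 \end{proof}
\end{lemma}

In both constructions, $\nu$ denotes the lowest Dirichlet eigenvalue of the unit ball of $\R^{d-1}$, and $\Psi>0$ is the
corresponding eigenfunction with $\max\Psi=1$. A ball of radius $\sqrt\nu/\kappa$ then has the lowest eigenvalue $\kappa^2$.

\section{Long tubes and proof of Theorem~\ref{thm:dead}}\label{sec:tubes}

Fix $L$ and distinct points $y^1,\dots,y^m\in Y$, and put $p_j:=(L/2,y^j)$. Let $\tau:=\beta T$, where $\beta$ is chosen
below. For a large odd integer $\ell$ set
\[
 D^\ell:=\Bigl(\frac L2-\ell,\frac L2\Bigr)\times\Bigl(-\frac\ell2,\frac\ell2\Bigr)^{d-1},\quad
 o_\ell:=\Bigl(\frac{L-\ell}2,y^*\Bigr),\quad\kappa:=\frac\ell{4\tau},\quad a:=\frac{\sqrt\nu}\kappa.
\]
Let $Z_j$ be the open circular cylinder of radius $a$ whose axis starts one unit before $o_\ell$, passes through $o_\ell$
and $p_j$, and ends at distance $\ell/2$ beyond $p_j$. Define
\[
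 \Omega^\ell:=D^\ell\cup Z_1\cup\dots\cup Z_m.
\]
For large $\ell$, the \emph{tubes} $Z_j\setminus\HH$ have disjoint closures and lie in the corridor, and their directions
tend to the first unit vector $e_1$. The set $\Omega^\ell$ is a Lipschitz domain with
$\Lambda_L\subset\Omega^\ell\subset B(o_\ell,d\ell)$. As a union of convex sets containing $o_\ell$, it is star-shaped with
respect to $o_\ell$. Each slice $\{x_1=\mathrm{const}\}$ of a tube lies in a ball of radius $2a$, so that
\begin{equation}\label{eq:poincare}
 \norm{\psi}_{L^2(\Omega^\ell\setminus D^\ell)}\le2\kappa^{-1}\norm{\nabla\psi}\quad\text{ for }\quad
 \psi\in H_0^1(\Omega^\ell).
\end{equation}

The point of the next lemma is that neither $\beta$ nor the bound depends on $L$ or on the number of tubes.

\begin{lemma}\label{lem:tubecost}
 One can choose $\beta=\beta(d,\delta)\in(0,1)$ such that $\limsup_{\ell\to\infty}C_T(\Omega^\ell)\le K_{T/2}$.
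 \begin{proof}
  Let $\phi\in\Ran\Pi_\lambda$ be normalized, and let $E:=\overline\HH\cap\overline B((L/2,y^*),6d)$. If a cell
  $Q=\Lambda_1+k\subset D^\ell$ is not contained in $E$, then $B(z_k,4d)$ meets no tube, so $\Omega^\ell\cap B(z_k,4d)$ is
  convex. Combining~\eqref{eq:apriori}, \eqref{eq:three} with the radii $\delta/8$, $2d$, $4d$, and~\eqref{eq:cauchy} with
  $\rho=\delta/8$, we obtain
  \[
   \norm{\phi}_{L^2(Q)}\le C\norm{\phi}_{L^2(B(z_k,\delta))}^\theta M(z_k,4d)^{1-\theta}.
  \]
  Bounded overlap gives $\sum_kM(z_k,4d)^2\le C\ee^{8d\sqrt\lambda}$. Hence, by H\"older's inequality,
  \begin{equation}\label{eq:bulk}
   \norm{\phi}_{L^2(D^\ell\setminus E)}\le C\ee^{C\sqrt\lambda}\norm{\phi}_{L^2(S)}^\theta,
  \end{equation}
  where $C$ and $\theta$ depend only on $d$ and $\delta$.

  \emph{All energies.} For large $\ell$ we have $B(o_\ell,\ell/4)\subset D^\ell\setminus E$. At $o_\ell$ we
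  apply~\eqref{eq:cauchy} with $\rho=\ell/32$ and~\eqref{eq:three} with the radii $\ell/32$, $2d\ell$, $4d\ell$. Together
  with~\eqref{eq:apriori} and~\eqref{eq:bulk}, this gives
  $1\le C\ee^{C\ell\sqrt\lambda}\norm{\phi}_{L^2(S)}^{\theta}$ with new constants that still depend only on $d$ and
  $\delta$. By Proposition~\ref{prop:NTTV}, there is $C_0=C_0(d,\delta)\ge1$ with
  \begin{equation}\label{eq:crude}
   C_t(\Omega^\ell)\le C_0t^{-1/2}\ee^{C_0\ell^2/t}\quad\text{ for all }\quad t>0.
  \end{equation}

  \emph{Low energies.} We use Lemma~\ref{lem:good} with $h=1/\ell$. The points of $E\cap\HH$ are good by part (b). Near a
  point of $E\cap\partial\HH$, the domain coincides with $\HH$ or, at $p_j$, with $\HH\cup Z_j$. It is therefore locally
  star-shaped with respect to a nearby point of $\HH$, which in the second case we take on the axis of $Z_j$. By part (a),
  all points of $E$ are good. If $\lambda\le\kappa^2/16$, then $\norm{\phi}_{L^2(D^\ell)}\ge1/2$ by~\eqref{eq:poincare}.
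  Part (c) and~\eqref{eq:bulk} thus show that
  \begin{equation}\label{eq:low}
   1\le C\ee^{C\sqrt\lambda}\norm{\phi}_{L^2(S)}\quad\text{ for }\quad\lambda\le\kappa^2/16.
  \end{equation}
  Here $C$ may depend on the points $p_j$, but not on $\ell$.

  \emph{The control.} As in~\cite{LR95}, we alternate control and free decay, on three intervals of length $T/6$. On the
  first one we steer the component in $\Ran\Pi_{\kappa^2/16}$ to zero. By~\eqref{eq:low} and Proposition~\ref{prop:NTTV},
  applied on this subspace, the cost is bounded in $\ell$. On the second one the state decays by the factor
  \[
   \exp\Bigl(-\frac{\kappa^2T}{96}\Bigr)=\exp\Bigl(-\frac{\ell^2}{1536\beta^2T}\Bigr).
  \]
  On the third one we use~\eqref{eq:crude}, at a cost of order $\exp(6C_0\ell^2/T)$. With $\beta:=1/(96\sqrt{C_0})$ the two
  exponentials cancel, so $C_{T/2}(\Omega^\ell)$ is bounded in $\ell$.

  This bound still depends on the points $p_j$. Given $v$, we therefore first apply the minimal null-control for $D^\ell$ in
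  time $T/2$, whose norm is at most $K_{T/2}\norm{v}$. By Lemma~\ref{lem:thin} and~\eqref{eq:poincare}, the state on
  $\Omega^\ell$ at time $T/2$ has norm $o(1)\norm{v}$. It can be removed in the remaining time at cost $o(1)\norm{v}$.
 \end{proof}
\end{lemma}

Each tube acts as a delay line: what enters it after time $T-\tau$ cannot be cancelled by time $T$.

\begin{lemma}\label{lem:delay}
 Let $(v_\ell,f_\ell)\in\cP_L$ be null pairs on $\Omega^\ell$ that converge weakly to $(v,f)$ along a sequence
 $\ell\to\infty$. Then their states $u_\ell$ converge in $L^2((0,T)\times\Lambda_L)$ to the state $w$ of $(v,f)$ on $\HH$,
 and the flux $g$ of $w$ satisfies $g(t,y^j)=0$ for $T-\tau<t<T$ and $j\le m$.
 \begin{proof}
  Let $w_\ell$ be the state of $(v_\ell,f_\ell)$ on $D^\ell$, and let $g_\ell$ be its flux. By Proposition~\ref{prop:SV} and
  compactness, $w_\ell\to w$ in $L^2((0,T)\times\Lambda_L)$ and $g_\ell\to g$ uniformly. The tubes meet neither $S$ nor the
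  support of $v_\ell$. Hence $u_\ell-w_\ell$ has the initial value zero and satisfies
  \begin{equation}\label{eq:diff}
   \langle\partial_t(u_\ell-w_\ell),\psi\rangle+\langle\nabla(u_\ell-w_\ell),\nabla\psi\rangle=\int_\Sigma g_\ell\psi,
   \qquad\psi\in H_0^1(\Omega^\ell),
  \end{equation}
  where $\Sigma=\Omega^\ell\cap\partial\HH$ has area $O(a^{d-1})$. By~\eqref{eq:trace}, the right-hand side is bounded by
  $Ca^{d/2}\norm{\nabla\psi}$. The energy estimate gives
  \begin{equation}\label{eq:energy}
   \sup_t\norm{(u_\ell-w_\ell)(t)}+\norm{\nabla(u_\ell-w_\ell)}_{L^2((0,T)\times\R^d)}\le Ca^{d/2},
  \end{equation}
  which proves the first claim. For the second, fix $j$ and $\vartheta\in C_c^\infty((T-\tau,T))$, and suppose that
  $g_\vartheta:=\int\vartheta(t)g(t,y^j)\,\dd t\neq0$. We may assume that $g_\vartheta>0$.

  \emph{The mouth of the tube.} Let $O_\ell\to\mathrm{Id}$ be rotations that map $e_1$ to the direction of $Z_j$, and put
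  \[
   V_\ell(t,\xi):=a^{-1}(u_\ell-w_\ell)(t,p_j+aO_\ell\xi),\qquad\xi=(\xi_1,\xi')\in\R^d.
  \]
  The rescaled domains converge locally to $\Omega_*:=\{\xi_1<0\}\cup\{\abs{\xi'}<1\}$. By~\eqref{eq:energy}, $\nabla V_\ell$
  is bounded in $L^2((0,T)\times\R^d)$. Since the $V_\ell$ vanish on a fixed ball, they are bounded in
  $L^2((0,T),H^1_{\mathrm{loc}})$. Along a subsequence, $\int\vartheta V_\ell\,\dd t$ converges weakly in
  $H^1_{\mathrm{loc}}$ to a function $V$ that vanishes outside $\Omega_*$ and has $\nabla V\in L^2$. In the rescaled form
  of~\eqref{eq:diff} the time derivative carries a factor $a^2$. Moving it onto $\vartheta$ and passing to the limit gives
  \[
   \int\nabla V\cdot\nabla\psi=g_\vartheta\int_{\abs{\xi'}<1}\psi(0,\xi')\,\dd\xi',\qquad\psi\in C_c^\infty(\Omega_*).
  \]
  As $V$ vanishes on a fixed fraction of every large sphere, Poincar\'e's inequality on spheres shows that
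  $V/(1+\abs{\xi})\in L^2$. By truncation, the negative part of $V$ is therefore an admissible test function, and we find
  $V\ge0$. Being superharmonic and non-zero, $V$ is positive in $\Omega_*$. For
  $A_\ell(t,\xi_1):=\int_{\abs{\xi'}<1}V_\ell(t,\xi_1,\xi')\Psi(\xi')\,\dd\xi'$ we conclude that $A_\ell(\cdot,1)$ is bounded
  in $L^2(0,T)$ and that
  \begin{equation}\label{eq:positive}
   \int\vartheta(t)A_\ell(t,1)\,\dd t\longrightarrow\int_{\abs{\xi'}<1}V(1,\xi')\Psi(\xi')\,\dd\xi'>0.
  \end{equation}

  \emph{The interior of the tube.} For $1\le\xi_1\le\ell/(2a)$, the cross sections lie outside $\HH$, where $w_\ell=0$.
  There we have $a^2\partial_tA_\ell=\partial_{\xi_1}^2A_\ell-\nu A_\ell$. Put $\eps:=1/(4\kappa^2)$,
  $s_\ell:=\tau-a/(2\kappa)$, and
  \[
   b(t,s):=\ee^{2\kappa^2s}A_\ell(t,1+2\kappa s/a),\qquad0\le s\le s_\ell.
  \]
  Then $\partial_tb+\partial_sb=\eps\partial_s^2b$. Moreover, $b$ vanishes for $s=s_\ell$, for $t=0$, and, since
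  $u_\ell(T)=0$, for $t=T$. By the maximum principle, $b(\cdot,s)$ is the convolution of $b(\cdot,0)$ with a positive
  measure on $[0,\infty)$ of mass at most one. Thus $\norm{b(\cdot,s)}_{L^2(0,T)}\le C$ for all $s$ and $\ell$.

  We multiply the equation by $\vartheta(t-s)(1-\ee^{-s/\eps})$. For large $\ell$ and $t\le T$, this function vanishes near
  $s=s_\ell$. Integration by parts yields
  \[
   \int_0^T\vartheta(t)b(t,0)\,\dd t
   =\int_0^{s_\ell}\!\!\int_0^Tb\,\bigl[2\vartheta'(t-s)\ee^{-s/\eps}-\eps\vartheta''(t-s)(1-\ee^{-s/\eps})\bigr]\,\dd t\,\dd s.
  \]
  The right-hand side is $O(\eps)$, which contradicts~\eqref{eq:positive}.
 \end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dead}]
 Let $I:=(T-\tau,T)$, and let $(y^j)_j$ be a dense sequence of distinct points in $Y$. Let $X_m$ consist of the functions
 that vanish on $I\times\{y^1,\dots,y^m\}$. Given $\Omega_1,\dots,\Omega_{n-1}$, choose $L=L_n\ge n$ such that $\Lambda_L$
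 contains these sets. Take $m$ from Lemma~\ref{lem:flux} with $D=\HH$ and $\eta=1/n$. For large $\ell$, the domain
 $\Omega_n:=\Omega^\ell$ satisfies $C_T(\Omega_n)\le K_{T/2}+1$ by Lemma~\ref{lem:tubecost}. For large $\ell$ it also
 satisfies
 \begin{equation}\label{eq:rigid1}
  \norm{u}_{L^2(I\times(\Lambda_{L_n}\setminus S))}\le1/n
 \end{equation}
 for the state $u$ of each of its null pairs in $\cP_{L_n}$. Indeed, otherwise Lemma~\ref{lem:delay}, applied to a weakly
 convergent sequence of counterexamples, would contradict the choice of $m$.

 Now let $f_n\in\cN_{\Omega_n}(u_0)$ converge weakly to $f$ along a subsequence. Put $v_n:=\chi_{\Lambda_{L_n-2}}u_0$. Since
 the cost is bounded, the null pairs $(v_n,f_n-\cF_{\Omega_n}(u_0-v_n))$ converge weakly to $(u_0,f)$ along this
 subsequence. A fixed multiple of them lies in $\cP_{L_n}$. Part (a) now follows from~\eqref{eq:rigid1} and
 Proposition~\ref{prop:SV}, and part (b) follows from (a) and Lemma~\ref{lem:nodead} below.
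\end{proof}

\section{Weakly coupled rooms and proof of Theorem~\ref{thm:univ}}\label{sec:rooms}

We first provide rooms with prescribed lowest eigenvalue. Let $\frac12-\frac\sigma2\le s\le\frac12-\frac\sigma4$, let $b$ be
close to the first coordinate $y_1^*$ of $y^*$, and let $B(z,\delta')\subset\Lambda_1$. The box
\[
 R(s,b):=\{(x_1,y)\in\Lambda_1\mid\abs{x_1}<s,\ y_1>b\}
\]
contains $\overline B(z,\delta)$. The lowest Dirichlet eigenvalue of $R(s,b)\setminus\overline B(z,\delta)$ is continuous in
$(z,s,b)$ and strictly decreasing in $s$. Let $z^*$ be an accumulation point of $(z_{ke_1}-ke_1)_{k\in\N}$. By the
intermediate value theorem, there is an open interval $J\neq\emptyset$ such that, for all $(z,b)$ in a neighbourhood of
$(z^*,y_1^*)$, every $\lambda\in J$ occurs as this eigenvalue for some $s$. We shrink $Y$ so that $(z^*,y_1)$ lies in this
neighbourhood for all $y\in\overline Y$.

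Fix $L$, write $D:=\Lambda_L$, and fix $0<\tau<T/4$. Let $(y^j,\lambda_j)\in Y\times J$, $j\le m$, be given with
$y_1^1>\dots>y_1^m$, and put $p_j:=(L/2,y^j)$. Choose $b_j<y_1^j$ close to $y_1^j$, in particular with $b_j>y_1^{j+1}$ for
$j<m$. We can then choose integers $L/2<k_1<\dots<k_m$ and numbers $s_j$ such that, with
\[
 R_j:=k_je_1+R(s_j,b_j)\quad\text{ and }\quad\zeta_j:=z_{k_je_1},
\]
the \emph{room} $R_j\setminus\overline B(\zeta_j,\delta)$ has the lowest eigenvalue $\lambda_j$. The ray from $p_j$ in
direction $e_1$ runs in the corridor and misses $\overline{R_1},\dots,\overline{R_{j-1}}$. After a length $\ell_j$ it hits
the interior of a face of $R_j$.

For small $h>0$ we define $\kappa_j:=1/(h\ell_j)$, $\gamma:=\tau/(4T)$, the \emph{necks}
\[
 N_j:=[L/2,L/2+\ell_j]\times B(y^j,\sqrt\nu/\kappa_j),
\]
and the number $r>0$ by $r^{3/2}=\ee^{-(1+\gamma)/h}$. Let $D^h$ be the interior of $D\cup\bigcup_jN_j$, and set
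\[
 \tilde\Omega^h:=D\cup\bigcup_j(N_j\cup R_j),\qquad
 \Omega^h:=\tilde\Omega^h\setminus\bigcup_j\overline B(\zeta_j,\delta-r).
\]
These are bounded connected Lipschitz domains. Outside $D$, the domain $\Omega^h$ meets $S$ only in $m$ \emph{shells} of
thickness $r$. We will see that a neck transmits a fraction of about $\ee^{-1/h}$, while a shell acts with the slightly
smaller strength $r^{3/2}$. This power of $r$ is familiar from controls in boundary layers; see~\cite{CPS20}.

\begin{lemma}\label{lem:roomcost}
 For each $t>0$ there is $C$ such that $C_t(D^h)\le C$ and $C_t(\Omega^h)\le Cr^{-3/2}$ for small $h$.
 \begin{proof}
  We apply Lemma~\ref{lem:good} to $\tilde\Omega^h$. The points of the boxes $D$ and $R_j$ are good by part (b). Near a
  boundary point of a box, the domain coincides with the box or, at the end of a neck, with the union of the box and a
  cylinder. It is thus locally star-shaped with respect to a nearby point of the box, taken on the axis of the cylinder in
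  the second case. So the closed boxes consist of good points. Near a compact part of the open axis of $N_j$, the domain is
  a cylinder. Finitely many applications of part (a), starting close to $p_j$, show that the points of the axis are good.

  Every neighbourhood of the union of the closed boxes and the axes contains $\tilde\Omega^h$ for small $h$. Part (c) and
  Proposition~\ref{prop:NTTV} therefore show that $C_t(\tilde\Omega^h)$ is bounded in $h$ for each $t$. The same reasoning
  applies to $D^h$, which is convex near the closed ends of the necks.

  Now let $v\in L^2(\Omega^h)$ and $w(s):=\ee^{s\Delta_{\Omega^h}}v$. Take $\varrho\in C^1([0,t])$ with $\varrho(0)=1$ and
  $\varrho=0$ on $[t/2,t]$. On $\tilde\Omega^h$, solve
  \[
   (\partial_s-\Delta)\tilde u=-\varrho'w+\chi_S\tilde f,\qquad\tilde u(0)=0,
  \]
  where $\tilde f$ acts during $(t/2,t)$ and is minimal with $\tilde u(t)=0$. Then $\tilde f$ and $\tilde u$ are bounded by
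  $C\norm{v}$ in $L^2$ and $L^2((0,t),H^1)$, respectively. Let $\chi$ be a smooth cutoff that vanishes on the balls
  $B(\zeta_j,\delta-r)$, equals one outside the balls $B(\zeta_j,\delta)$, and has derivatives of order $k\le2$ bounded by
  $Cr^{-k}$. The function $u:=\varrho w+\chi\tilde u$ leads from $v$ to $0$ on $\Omega^h$, and
  \[
   (\partial_s-\Delta)u=(1-\chi)\varrho'w+\chi\chi_S\tilde f-2\nabla\chi\cdot\nabla\tilde u-\tilde u\Delta\chi
  \]
  vanishes outside $S$. By the trace inequality on spheres, the norm of $\tilde u$ on the shells is at most
  $Cr^{1/2}\norm{v}$. Hence this control has norm at most $Cr^{-3/2}\norm{v}$.
 \end{proof}
\end{lemma}

If the datum may be changed slightly, the rooms impose no constraint.

\begin{lemma}\label{lem:flex}
 Let $v$ vanish outside $D$, let $f$ vanish outside $(0,T-3\tau)\times D$, and suppose that the state of $(v,f)$ on $D$
 vanishes at time $T-3\tau$. Then there are null pairs on $\Omega^h$ that converge to $(v,f)$ as $h\to0$.
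 \begin{proof}
  By Lemma~\ref{lem:thin}, the state of $(v,f)$ on $D^h$ at time $T-3\tau$ tends to zero. Using Lemma~\ref{lem:roomcost},
  we remove it during $(T-3\tau,T-2\tau)$. This gives controls $f_h\to f$, vanishing outside $(0,T-2\tau)\times D$, such
  that the state $w_h$ of $(v,f_h)$ on $D^h$ vanishes at time $T-2\tau$.

  We use the Agmon weight $\omega$ with $\omega=1$ on $D$ and $\omega=\ee^{\kappa_j(x_1-L/2)}$ on $N_j$. Testing the
  equation with $\omega^2w_h$ gives
  \[
   \frac12\partial_t\norm{\omega w_h}^2+\norm{\nabla(\omega w_h)}^2-\sum_j\kappa_j^2\norm{\omega w_h}_{L^2(N_j)}^2
   =\langle f_h,w_h\rangle.
  \]
  The sum is at most $\norm{\nabla_y(\omega w_h)}^2$. Hence $\omega w_h$ and $\partial_1(\omega w_h)$ are bounded in
  $L^2((0,T)\times D^h)$. Let $\chi$ be equal to one, except on the last piece of length $1/\kappa_j$ of each neck, where it
  drops smoothly to zero as a function of $x_1$. On these pieces $\omega\ge\ee^{1/h-1}$. So $\chi w_h$
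  solves~\eqref{eq:heat} on $\Omega^h$ for the pair $(v,f_h)$, up to the source $-2\chi'\partial_1w_h-\chi''w_h$ of norm at
  most $Ch^{-2}\ee^{-1/h}$. The value $\rho_h$ at time $T-2\tau$ of the state of $(v,f_h)$ on $\Omega^h$ therefore satisfies
  \[
   \norm{\rho_h}\le Ch^{-2}\ee^{-1/h}.
  \]

  Let $H:=-\Delta_{\Omega^h}$ and $\Pi:=\Pi_{1/(2hT)}$. We cancel the low energies by passing to the datum
  \[
   v_h:=v-\ee^{(T-2\tau)H}\Pi\rho_h,\qquad\norm{v_h-v}\le Ch^{-2}\ee^{-1/(2h)}.
  \]
  The state of $(v_h,f_h)$ at time $T-\tau$ is $\ee^{-\tau H}(1-\Pi)\rho_h$, which has norm at most
  $Ch^{-2}\ee^{-(1+2\gamma)/h}$. By Lemma~\ref{lem:roomcost}, it can be removed during $(T-\tau,T)$ by a control of norm at
  most $Ch^{-2}\ee^{-\gamma/h}$.
 \end{proof}
\end{lemma}

If the datum has to vanish in the rooms, each of them does impose a constraint.

\begin{lemma}\label{lem:rigid}
 Let $(v_h,f_h)\in\cP_L$ be null pairs on $\Omega^h$ that converge weakly to $(v,f)$ along a sequence $h\to0$. Then their
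 states $u_h$ converge in $L^2((0,T)\times D)$ to the state $w$ of $(v,f)$ on $D$, and the flux $g$ of $w$ satisfies
 \[
  \int_0^T\ee^{\lambda_jt}g(t,y^j)\,\dd t=0\quad\text{ for }\quad j\le m.
 \]
 \begin{proof}
  A weak accumulation point of $(u_h)$ in $L^2((0,T),H^1(\R^d))$ vanishes almost everywhere outside $D\cup\bigcup_jR_j$.
  It thus has zero trace on $\partial D$ and, by the weak form of the equation, coincides with $w$ on $D$. Compactness gives
  the first claim.

  Fix $j$ and put $W:=\int_0^T\ee^{\lambda_jt}w(t)\,\dd t$. Suppose that $\partial_1W(p_j)\neq0$, without loss of generality
  $\partial_1W(p_j)<0$. Choose $\rho<\sigma$ so small that the half-ball $G:=D\cap B(p_j,\rho)$ has lowest eigenvalue larger
  than $\lambda_j$, that $\overline G$ contains no other $p_i$, and that $\partial_1W\le-2c<0$ on $\overline G$. Let $\mu_h$
  be the lowest eigenvalue and $\varphi_h>0$ the normalized ground state of
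  \[
   O^h:=G\cup N_j\cup\bigl(R_j\setminus\overline B(\zeta_j,\delta-r)\bigr)\subset\Omega^h.
  \]
  By domain monotonicity, $\mu_h\le\lambda_j$. So $(\varphi_h)$ is relatively compact in $L^2$. Each accumulation point
  belongs to $H_0^1$ of the disjoint union of $G$ and the room, and has Rayleigh quotient at most $\lambda_j$. Consequently,
  $\mu_h\to\lambda_j$, and $\varphi_h$ converges to the ground state of the room, locally uniformly inside the room.

  \emph{Two bounds on $\varphi_h$.} The boundary gradient estimate near the sphere $\partial B(\zeta_j,\delta-r)$ is uniform
  in $h$. It gives $\varphi_h\le Cr$ on the shell, and hence
  \begin{equation}\label{eq:upper}
   \norm{\varphi_h}_{L^2(S)}\le Cr^{3/2}=C\ee^{-(1+\gamma)/h}.
  \end{equation}
  Next, let $\ell':=\ell_j+\min\{\gamma\ell_j/2,1/4\}$, and prolong the neck to $-1/\kappa_j<x_1-L/2<\ell'$. This cylinder
  lies in $O^h$, and on its right end $\varphi_h\ge c_1>0$ for small $h$. Since $\varphi_h$ is superharmonic, it dominates
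  the harmonic function
  \[
   c_1\Psi\Bigl(\frac{\kappa_j(y-y^j)}{\sqrt\nu}\Bigr)\frac{\sinh(\kappa_j(x_1-L/2)+1)}{\sinh(\kappa_j\ell'+1)}
  \]
  on the cylinder. On the mouth $\Sigma_j:=N_j\cap\partial\HH$ we obtain
  \begin{equation}\label{eq:lower}
   \int_{\Sigma_j}\varphi_h\ge c_2h^{d-1}\ee^{-(1+\gamma/2)/h},\qquad c_2>0.
  \end{equation}

  \emph{Comparison.} Since $u_h(T)=0$, the function $W_h:=\int_0^T\ee^{\mu_ht}u_h(t)\,\dd t\in H_0^1(\Omega^h)$ solves
  \[
   (-\Delta-\mu_h)W_h=F_h:=v_h+\chi_S\int_0^T\ee^{\mu_ht}f_h(t)\,\dd t.
  \]
  Here $F_h$ is bounded in $L^2$ and vanishes on $O^h\setminus S$. We have $W_h\to W$ in $L^2(D)$. By reflection and
  elliptic regularity, the convergence holds in $C^1$ near the hemisphere $\overline D\cap\partial B(p_j,\rho)$. Put
  $\Theta:=c\max\{L/2-x_1,0\}$. As $W\ge2\Theta$ on $\overline G$, we have $W_h\ge\Theta$ on the hemisphere for small $h$.
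  On the rest of $\partial O^h$, both $W_h$ and $\Theta$ vanish.

  For $\psi\in H^1(O^h)$ let $\mathfrak a(\psi):=\int_{O^h}(\nabla\psi\cdot\nabla\varphi_h-\mu_h\psi\varphi_h)$. This
  functional vanishes on $H_0^1(O^h)$. It is non-positive for $\psi\ge0$, because $\psi$ has a non-negative extension in
  $H^1(\R^d)$ and the extension of $\varphi_h$ by zero satisfies $-\Delta\varphi_h\le\mu_h\varphi_h$ on $\R^d$. Splitting
  $W_h-\Theta$ into its positive and negative parts, we find $\mathfrak a(W_h-\Theta)\le0$. Therefore
  \[
   \int_{O^h}F_h\varphi_h=\mathfrak a(W_h)\le\mathfrak a(\Theta)\le-c\int_G\partial_1\varphi_h=-c\int_{\Sigma_j}\varphi_h.
  \]
  For small $h$, this contradicts~\eqref{eq:upper} and~\eqref{eq:lower}.
 \end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
 Fix a dense sequence in the space of null pairs on $\R^d$. Fix also a dense sequence $(y^j,\lambda_j)_j$ in $Y\times J$
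 with distinct coordinates $y_1^j$. Let $X_m$ consist of the functions $g$ with
 $\int_0^T\ee^{\lambda_jt}g(t,y^j)\,\dd t=0$ for $j\le m$. If $g\in\bigcap_mX_m$ and $y\in Y$, then the entire function
 $\lambda\mapsto\int_0^T\ee^{\lambda t}g(t,y)\,\dd t$ vanishes on $J$, so $g(\cdot,y)=0$. Thus Lemma~\ref{lem:flux} applies
 with $I=(0,T)$.

 We construct $L_n\ge n$ and $\Omega_n$ with $\Omega_{n-1}\subset\Lambda_{L_n}\subset\Omega_n$ such that:
 \begin{itemize}
  \item[(i)] each of the first $n$ of the fixed null pairs is within $1/n$ of a null pair on $\Omega_n$;
  \item[(ii)] the state $u$ of each null pair on $\Omega_n$ that lies in $\cP_{L_n}$ satisfies
        $\norm{u}_{L^2((0,T)\times(\Lambda_{L_n}\setminus S))}\le1/n$.
 \end{itemize}
 The parameters are chosen in the order $\tau$, $L$, $m$, $h$. First, replace each of the $n$ pairs $(v,f)$, with state
 $u$, by $(u(4\tau),f(\cdot+4\tau))$, where $f$ is extended by zero. For small $\tau$ this changes the pair by less than
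 $1/(3n)$, and the new state vanishes at time $T-4\tau$. Second, restrict the pairs to $\Lambda_L$. By
 Proposition~\ref{prop:SV}, their states on $\Lambda_L$ at time $T-4\tau$ tend to zero as $L\to\infty$. We remove these
 within time $\tau$, using~\eqref{eq:cubes}. For large $L=L_n$, this second step also changes the pairs by less than
 $1/(3n)$, and the resulting pairs satisfy the hypotheses of Lemma~\ref{lem:flex}.

 Third, take $m$ from Lemma~\ref{lem:flux} with $D=\Lambda_L$ and $\eta=1/n$, and build $\Omega^h$ from the first $m$ points
 $(y^j,\lambda_j)$, suitably reordered. Finally, put $\Omega_n:=\Omega^h$ with small $h$. Then (i) holds by
 Lemma~\ref{lem:flex}. Property (ii) follows from Lemma~\ref{lem:rigid} in the same way as~\eqref{eq:rigid1} followed from
 Lemma~\ref{lem:delay}. Null-controllability on $\Omega_n$ is contained in Lemma~\ref{lem:roomcost}.

 By (ii) and Proposition~\ref{prop:SV}, the exhaustion has the following property.
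 \begin{itemize}
  \item[($*$)] If $v$ has compact support and $q$ is a weak accumulation point of $q_n\in\cN_{\Omega_n}(v)$, then
        $q\in\cN(v)$, and the state of $(v,q)$ on $\R^d$ vanishes on $(0,T)\times(\R^d\setminus S)$.
 \end{itemize}
 States are continuous at $t=0$, so $v$ then vanishes outside $S$. This proves (c).

 For (a), property (i) provides null pairs $(u_{0,n},f_n)$ on $\Omega_n$ that converge to $(u_0,f)$. The control
 $q_n:=f_n-\cF_{\Omega_n}u_{0,n}$ is the orthogonal projection of $f_n$ onto $\cN_{\Omega_n}(0)$. Hence $(q_n)_n$ is
 bounded and $\norm{q_n}^2=\langle q_n,f_n\rangle$. To obtain $q_n\to0$, it suffices to show that $\langle q,f\rangle=0$ for
 each weak accumulation point $q$.

 Let $w$ be the state of $(0,q)$ on $\R^d$, and let $B$ be one of the balls of $S$. By ($*$) and maximal regularity,
 $\chi_Bw$, extended by zero in time, belongs to $H^1(\R,L^2(\R^d))\cap L^2(\R,H^2(\R^d))$. Its support lies in the convex
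 set $[0,T]\times\overline B$. By dilation and mollification, it is a limit in this space of functions in
 $C_c^\infty((0,T)\times B)$. Since $f\in\cA$ and $q=(\partial_t-\Delta)w$, we get $\int_0^T\!\int_Bqf=0$. Summing over the
 balls proves (a).

 For (b), recall that $\cN(u_0)\cap\cA=\cF u_0+(\cN(0)\cap\cA)$ contains all accumulation points. Let $q$ run through a
 countable dense subset of $\cN(0)\cap\cA$ and $k$ through $\N$. The sets
 \[
  \bigcup_{n\ge k}\bigl\{u_0\in L^2(\R^d)\bigm|\norm{\cF_{\Omega_n}u_0-\cF u_0-q}<1/k\bigr\}
 \]
 are open, and they are dense by (a) and the continuity of $\cF$. By Baire's theorem, their intersection is a dense
 $G_\delta$ set. For $u_0$ in it, the closed set of norm accumulation points contains each $\cF u_0+q$, and thus all of
 $\cN(u_0)\cap\cA$.
\end{proof}

\appendix

\section{The optimal trajectory outside the control set}\label{sec:app}

\begin{lemma}\label{lem:nodead}
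 Suppose that the state $u$ of $(u_0,\cF u_0)$ on $\R^d$ vanishes on $I\times(\R^d\setminus S)$ for some non-empty open
 interval $I\subset(0,T)$. Then $u_0=0$.
 \begin{proof}
  Being orthogonal to $\cN(0)$, the control $\cF u_0$ is a limit in $\cU$ of functions $\chi_S\ee^{(T-t)\Delta}\phi_n$ with
  $\phi_n\in L^2(\R^d)$. Null-controllability in time $T-t$ is equivalent to an observability inequality, which shows that
  $\ee^{(T-t)\Delta}\phi_n$ converges in $L^2(\R^d)$ for every $t<T$. Hence $\cF u_0=\chi_S\phi$, where
  $\phi(t)=\ee^{(t'-t)\Delta}\phi(t')$ for $t<t'<T$.

  Let $B$ be a ball of $S$ and $[t_1,t_2]\subset I$. By maximal regularity and the assumption, the restriction of $u$ to $B$
  belongs to $L^2((t_1,t_2),H_0^2(B))$. It solves $(\partial_t^2-\Delta^2)u=(\partial_t+\Delta)\phi=0$ there. Let
  $(\psi_k)_k\subset H_0^2(B)$ be an orthonormal basis of $L^2(B)$ with $\Delta^2\psi_k=\mu_k^2\psi_k$ and
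  $0<\mu_1\le\mu_2\le\dots$. The coefficients $c_k:=\langle u,\psi_k\rangle$ satisfy $c_k''=\mu_k^2c_k$, that is,
  \[
   c_k(t)=\frac{c_k(t_1)\sinh(\mu_k(t_2-t))+c_k(t_2)\sinh(\mu_k(t-t_1))}{\sinh(\mu_k(t_2-t_1))}.
  \]
  For $\psi\in C_c^\infty(B)$ we have
  \[
   \langle\ee^{(t_2-t)\Delta}\phi(t_2),\psi\rangle
   =\sum_k\bigl(c_k'(t)\langle\psi_k,\psi\rangle-c_k(t)\langle\psi_k,\Delta\psi\rangle\bigr).
  \]
  The sequences $(c_k(t_1))_k$ and $(c_k(t_2))_k$ are square summable. So the series converges uniformly on closed substrips
  of $t_1<\operatorname{Re}t<t_2$, and the identity extends to this strip by analyticity.

  On a vertical line, the right-hand side is a uniform limit of trigonometric polynomials and hence almost periodic. The
  left-hand side tends to zero at infinity by the Riemann--Lebesgue lemma, since $\Delta$ on $\R^d$ has absolutely
  continuous spectrum. Both sides therefore vanish, and $\phi=0$ on $(t_1,t_2)\times B$. Spatial analyticity and the
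  injectivity of the heat semigroup give $\phi=0$. Thus $\cF u_0=0$, so $\ee^{T\Delta}u_0=0$ and $u_0=0$.
 \end{proof}
\end{lemma}

\end{document}
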